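Claude

*Autonomous unpublished manuscript*

PAPER

# Exponential Lower Bounds for Learning Deterministic Context-Free Languages from MAT and a Representative Sample

**SUMMARY** Simple deterministic languages are polynomial time learnable from membership queries, equivalence queries and a representative sample. We show that this fails for deterministic context-free languages. Real-time deterministic pushdown automata of size $m$ require time $2^{m^{\Omega(1)}}$, with no complexity assumption. The bound holds even if hypotheses are arbitrary context-free grammars, or multiple context-free grammars whose dimension and rank grow as a small power of $m$. It also holds if counterexamples are shortest and the sample covers all combinations of any fixed number of rules. The proof rests on an exponential lower bound for decomposable circuits, obtained by cutting a derivation tree at two scales. Without equivalence queries, a representative sample is already insufficient for automata with two states.

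**key words:** *learning via queries, deterministic context-free languages, representative sample, MAT learning, multiple context-free grammars*

## 1. Introduction

A minimally adequate teacher (MAT) answers membership queries and equivalence queries. Angluin [2] learned regular languages from such a teacher in polynomial time. Ishizaka [15] did the same for simple deterministic languages, using arbitrary context-free grammars as hypotheses. Later algorithms treat other subclasses of the context-free languages [9] and of the multiple context-free languages [21]. Mathew, Penelle and Sreejith [16] learned deterministic one-counter automata from a teacher who returns minimal counterexamples. On the negative side, Angluin and Kharitonov [4] proved that general context-free grammars are hard to learn under cryptographic assumptions. Their argument does not cover deterministic pushdown automata.

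A second line of work gives the learner a representative sample, that is, a set of positive examples which uses every rule of the target. The notion is due to Angluin [1]. Tajima, Tomita and Wakatsuki [18] combined it with MAT to learn simple deterministic languages, and with Terada [19] they later removed the equivalence queries. The paper [18] ends by asking whether other classes have such a helpful subset. A simple deterministic grammar is a real-time deterministic pushdown automaton with one state, so the natural next class is obtained by allowing more states.

We prove that a representative sample does not suffice for this class. The lower bound is exponential and unconditional. It survives all of the following concessions at once.

1. The learner is randomized, and its computation between queries is free.
2. Hypotheses may be any context-free grammars, or multiple context-free grammars of growing dimension.
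3. Every counterexample is a shortest one.
4. The sample covers combinations of rules as well as single rules.

The outline of the proof follows Angluin [3] and Hellerstein et al. [13]. We construct many targets which are almost indistinguishable from one language, and show that this language has no small hypothesis. The targets use the majority vote of Boyer and Moore [7].

The bound on hypotheses is related to lower bounds for complementing unambiguous devices. See Balodis et al. [5], the quasi-polynomial bound of Göös, Kiefer and Yuan [12], and the recent preprint [22] on decomposable circuits. We use none of these results. For one fixed cut of the input, the complement of a disjoint union of rectangles has a quasi-polynomial cover [20], so we work with many cuts at two scales. At the small scale we use a sunflower-type argument [11]. At the large scale we use a high-degree argument like that of [8].

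## 2. Definitions

### 2.1 Basic Definitions

We follow [14] for grammars and automata. A *real-time deterministic pushdown automaton* (DPDA) is $M=(K,\Sigma,\Gamma,\delta,s,Z,f)$, where $\delta$ is a partial mapping from $K\times\Sigma\times\Gamma$ to $K\times\Gamma^{\le2}$. It starts in state $s$ with stack $Z$. It accepts if it ends in state $f$ with empty stack. Its *size* is the total number of states, stack symbols and transitions.

The grammar $G(M)$ is given by the usual triple construction. Its start symbol is $[sZf]$. A transition $\delta(r,a,X)=(r_0,Y_1\cdots Y_j)$ gives the rules
$$[rXr_j]\to a\,[r_0Y_1r_1]\cdots[r_{j-1}Y_jr_j]\qquad(r_1,\dots,r_j\in K),$$
and useless rules are deleted. If $|K|=1$, then $G(M)$ is a simple deterministic grammar in 2-standard form.

In a *multiple context-free grammar* (MCFG) [17], each nonterminal derives tuples of words with a fixed number of components, called its dimension. The start symbol has dimension 1. A rule has the form
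$$A(\alpha_1,\dots,\alpha_i)\leftarrow B_1(\mathbf x_1),\dots,B_j(\mathbf x_j).$$
Here the $\mathbf x$'s are disjoint tuples of distinct variables, and the $\alpha$'s are strings of terminals and these variables. Each variable occurs exactly once in $\alpha_1\cdots\alpha_i$.

The grammar has *width* at most $d$ if all dimensions, and all the numbers $j$, are at most $d$. Its *size* is the total length of its rules. Every context-free grammar becomes an MCFG of width at most 2 with a linear increase in size.

### 2.2 A Representative Sample

**Definition 1:** A finite set $Q\subseteq L(M)$ is a *representative sample of order $\kappa$* for $M$ iff the following holds.

- If at most $\kappa$ rules of $G(M)$ are all used in the derivation of one word of $L(M)$, then they are all used in the derivation of one word of $Q$. □

Order 1 is the definition of [18] applied to $G(M)$. Higher orders demand more of the sample.

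## 3. Settings of Queries

Let $L_t$ be the target language. The learner receives $Q$ and may ask two types of queries.

(1) $MEMBER(w)$. The answer tells whether $w\in L_t$.

(2) $EQUIV(H)$, where $H$ is an MCFG. The answer is "yes" if $L(H)=L_t$. Otherwise it is a shortest word of the symmetric difference $L(H)\triangle L_t$, with ties broken by the teacher.

We count the final output as an equivalence query, so the learner *succeeds* when it receives "yes". A learner runs in *polynomial time* if, at every moment, its time is polynomial in the size of the target, the total length of $Q$, and the length of the longest counterexample received so far.

## 4. The Main Result

**Theorem 2:** There is a constant $\epsilon>0$ with the following property. For every $\kappa\ge1$ and every sufficiently large $m$, there are a family of DPDAs of size at most $m$ over five letters, a teacher for each of them, and a set $Q$ of total length $m^{O(\kappa)}$, such that the following hold.

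1. $Q$ is a representative sample of order $\kappa$ for every member of the family.
2. Let a randomized learner make at most $2^{m^\epsilon}$ queries, with hypotheses of size at most $2^{m^\epsilon}$ and width at most $m^\epsilon$. Then for some member of the family, with probability at least $1-2^{-m^\epsilon}$, the learner does not succeed and receives only counterexamples of length at most $m$. □

Each query takes one step, and writing a hypothesis takes time at least its size. Hence DPDAs are not polynomial time learnable from MAT and a representative sample with MCFGs of any fixed width as hypotheses. In particular, this holds for the extended equivalence queries of [15]. It also holds when hypotheses are pushdown automata, since these convert to context-free grammars in polynomial time.

The second theorem shows that the result of [19] does not extend from one state to two. It makes no assumption on the form of the output.

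**Theorem 3:** For all $n\ge2$ and $\kappa\ge1$ there are $2^n$ two-state DPDAs of size $O(n^2)$ which have a common representative sample of order $\kappa$ and total length $n^{O(\kappa)}$. A learner with this sample, $t$ membership queries and no equivalence queries identifies a uniformly chosen one of their languages with probability at most $(t+1)/2^n$. □

## 5. The Target Languages

Let $k$ be a sufficiently large integer, and put
$$q=k^{72},\qquad R=q^9,\qquad T=8qR^2,\qquad \ell=\lceil80\,q\ln q\rceil,\qquad N=T\ell q .$$
All these numbers are polynomially bounded in $k$.

**(step 1) fixes the candidates**

Divide the positions $1,\dots,N$ into $T$ consecutive *segments*. Divide each segment into $\ell$ *columns* of $q$ positions. A *literal* is a pair of a position and a bit. An assignment of bits to positions *satisfies* the literal if it has that bit at that position, and *falsifies* it if it has the other bit there.

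We use $R$ *candidates*. Each candidate has exactly one literal in every column.

**Lemma 4:** The literals can be chosen so that the following hold.

(a) In every segment, any two candidates have opposite literals at some position.

(b) For any $j$ distinct positions, where $1\le j\le8$, the fraction of candidates having literals at all of them is at most $2q^{-j}$.

**Proof:** Choose every literal independently and uniformly within its column. Two candidates are opposite in a given column with probability $1/(2q)$. Thus (a) fails with probability at most
$$TR^2\Bigl(1-\frac1{2q}\Bigr)^\ell\le8q^{37}q^{-40}.$$

In (b), no candidate is counted if two of the positions lie in one column. Otherwise the count is binomial with mean $Rq^{-j}\ge q$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-q/3)$. There are at most $8N^8$ sets of positions, so both failure probabilities tend to 0. □

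Fix such a choice. For $u\in\{0,1\}^N$, a candidate *wins* a segment if $u$ satisfies all its literals in that segment. By (a), each segment has at most one winner. A *champion* of $u$ is a candidate which wins at least $3T/4$ segments. Let
$$U=\{u\in\{0,1\}^N\mid u\text{ has no champion}\}.$$
A uniformly random word has a winner in some segment with probability at most $RT2^{-\ell}$. Therefore $|U|\ge2^{N-1}$.

**(step 2) looks for a champion in two sweeps**

**Definition 5:** A *two-sweep automaton* $A$ consists of finite sets $P$ and $K$, elements $p_0\in P$ and $f\in K$, and mappings
$$\alpha:P\times\{0,1\}\to P,\qquad\gamma:P\to K,\qquad\beta:K\times\{0,1\}\to K.$$
Its run on $a_1\cdots a_n$ is given by
$$p_i=\alpha(p_{i-1},a_i),\qquad r_n=\gamma(p_n),\qquad r_{i-1}=\beta(r_i,a_i).$$
The word is accepted iff $r_0=f$. □

For each sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of candidates we define an automaton $A_\sigma$.

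In segment $t$, the forward sweep tests only whether $\sigma_t$ wins. If it does, one vote is cast for $\sigma_t$. Votes are processed as in [7]. The automaton keeps one candidate, initially the first one, and a counter, initially 0. When a vote arrives, it acts as follows.

- If the counter is 0, it keeps the candidate of the vote and sets the counter to 1.
- Otherwise it adds 1 if the vote is for the kept candidate, and subtracts 1 if it is not.

Each subtraction cancels two different votes. So a candidate with a strict majority of the votes is the one kept at the end.

The mapping $\gamma$ passes the kept candidate to the backward sweep. This sweep counts exactly how many segments that candidate wins. It accepts iff the count is less than $3T/4$. Words of length other than $N$ are rejected.

Each sweep stores a position, a candidate, a counter up to $T$ and one flag, apart from a constant number of special states. Hence $|P|$ and $|K|$ are $O(NRT)$. **Only $\alpha$ depends on $\sigma$.**

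**Lemma 6:** Every $A_\sigma$ accepts every word of $U$. If $u\in\{0,1\}^N\setminus U$ and $\sigma$ is uniformly random, then $A_\sigma$ accepts $u$ with probability at most $\exp(-q)$.

**Proof:** The first claim is clear. For the second, let $b$ be the champion of $u$. Let $X_t$ be $1$ if segment $t$ gives a vote for $b$, $-1$ if it gives a vote for another candidate, and $0$ otherwise. These variables are independent.

A segment with a winner gives a vote for that winner with probability $1/R$. Thus the mean of $\sum_tX_t$ is at least $(3T/4-T/4)/R=T/(2R)$. Hoeffding's inequality gives
$$\Pr\Bigl[\sum_tX_t\le0\Bigr]\le\exp\Bigl(-\frac{T}{8R^2}\Bigr)=\exp(-q).$$
If the sum is positive, then $b$ has a strict majority of the votes, and $u$ is rejected. □

**(step 3) makes a DPDA**

Let $A$ be any two-sweep automaton. We extend its alphabet to $\Delta=\{0,1\}\cup(P\times K)$. A new letter $\langle p',r'\rangle$ is called a *reset letter*, and it acts by
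$$\alpha(p,\langle p',r'\rangle)=p',\qquad\beta(r,\langle p',r'\rangle)=r'.$$
Encode the bits by themselves, and the $i$-th reset letter by $\mathtt c^i0$ for $i\ge1$. Over the alphabet $\{0,1,\mathtt c,\#,\mathtt z\}$, define
$$L(A)=\{code(x)\,\#\,\mathtt z^{|x|}\mid x\in\Delta^*\text{ is accepted by }A\}.$$

This language is accepted by the following DPDA $M(A)$. Its state set is $K$, and $f$ is both its initial and its final state. Its stack symbols are the letters of $\Delta$ and the *markers* $(p,i)$, where $p\in P$ and $0\le i\le|P||K|$. The initial stack is $(p_0,0)$.

In state $f$ with a marker $(p,i)$ on top, the moves are as follows.

- On $\mathtt c$, replace the marker by $(p,i+1)$, provided that $i<|P||K|$.
- On a bit $y$ such that $\mathtt c^iy=code(a)$, replace the marker by $(\alpha(p,a),0)\,a$, with the new marker on top.
- On $\#$, pop the marker and enter state $\gamma(p)$, provided that $i=0$.

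In state $r$ with $a\in\Delta$ on top, the machine reads $\mathtt z$, pops $a$ and enters $\beta(r,a)$. The size of $M(A)$ is $O(|P|^2|K|^2)$.

**(step 4) makes a representative sample**

Let $Q_\kappa$ consist of all words $code(x)\#\mathtt z^{|x|}$ such that $|x|\le2\kappa+1$ and $x$ begins with a reset letter of the form $\langle p,f\rangle$. Its total length is $(|P||K|)^{O(\kappa)}$, and it does not depend on $\alpha$.

**Lemma 7:** (a) If $x$ contains a reset letter, then whether $A$ accepts $x$ does not depend on $\alpha$.

(b) $Q_\kappa$ is a representative sample of order $\kappa$ for $M(A)$.

**Proof:** The leftmost reset letter fixes the backward state, and the rest of the backward sweep uses only $\beta$. This proves (a). It also shows that $Q_\kappa\subseteq L(A)$.

Consider an accepted word $a_1\cdots a_n$ over $\Delta$, with run $(p_i),(r_i)$. The rules of $G(M(A))$ which read $code(a_i)$ and the matching $\mathtt z$ are determined by the triple $(p_{i-1},a_i,r_i)$. The rule which reads $\#$ is determined by $p_n$.

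Thus any $\kappa$ rules of the derivation are determined by $p_n$ and by the triples at some positions $i_1<\dots<i_j$, where $j\le\kappa$. Put $i_0=0$ and $i_{j+1}=n+1$, and let
$$J_s=\langle p_{i_{s+1}-1},\,r_{i_s}\rangle\qquad(0\le s\le j).$$
The run on $J_0\,a_{i_1}J_1\cdots a_{i_j}J_j$ has the same triples at the letters $a_{i_s}$, and the same last forward state. Since $r_0=f$, this word gives a member of $Q_\kappa$. □

Our targets are the languages $L_\sigma=L(A_\sigma)$. By Lemma 7(a), their words which contain $\mathtt c$ form one common set $L_0$. Define
$$L_*=L_0\cup\{u\#\mathtt z^N\mid u\in U\}.$$
The languages $L_\sigma$ and $L_*$ can differ only on words of length $2N+1$. By Lemma 6, every fixed word $y$ satisfies
$$\Pr_\sigma[\,y\in L_\sigma\triangle L_*\,]\le\exp(-q).\tag{1}$$

## 6. An Example with Two States

We apply (step 3) and (step 4) to a very small two-sweep automaton. This proves Theorem 3.

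Let $\pi\in\{0,1\}^n$. The forward sweep tests whether the input equals $\pi$. Its states are $0,\dots,n$ and a dead state, where state $i$ means that exactly the first $i$ letters of $\pi$ have been read. Let $K=\{f,f'\}$. Let $\gamma(n)=f$, and let $\gamma$ map every other state to $f'$. The backward sweep does not change its state on a bit.

The resulting DPDA has two states and size $O(n^2)$. Only $\alpha$ depends on $\pi$. By Lemma 7, the $2^n$ machines have a common representative sample $Q_\kappa$. Their languages consist of one common part together with the single word $\pi\#\mathtt z^n$.

Fix the random choices of a learner, and answer its queries according to the common part. This determines at most $t$ queries and one output. If $\pi\#\mathtt z^n$ is not among these queries, then the run on the target $\pi$ is the same. The output is correct for at most one $\pi$. So at most $t+1$ targets are identified, and averaging over the random choices proves Theorem 3. □

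In this example one equivalence query would reveal $\pi$, because the common part has a small grammar. We next show that $L_*$ has none.

## 7. The Size of Hypotheses and the Proof of the Main Result

### 7.1 Decomposable Grammars

**Definition 8:** A *decomposable grammar* has a finite set of symbols. Each symbol has a nonempty *scope*, which is a subset of $\{1,\dots,N\}$. The scope of the start symbol is the whole set. There are two kinds of rules.

- $X\to YZ$, where the scope of $X$ is the disjoint union of those of $Y$ and $Z$.
- $X\to\lambda$, where the scope of $X$ is one position and $\lambda$ is a literal at that position. □

We regard a derivation as a full binary tree with $N$ leaves, each carrying a literal. It generates the word of $\{0,1\}^N$ given by these literals. This is a grammatical form of decomposable negation normal form [10]. Scopes need not be intervals.

**Lemma 9:** Let $H$ be an MCFG of size $s$ and width at most $d$. Then
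$$\{u\in\{0,1\}^N\mid u\#\mathtt z^N\in L(H)\}$$
is generated by a decomposable grammar with $s\cdot N^{O(d^2)}$ symbols.

**Proof:** An *item* is a nonterminal together with one interval of $\{1,\dots,2N+1\}$ for each component. The intervals are pairwise disjoint and may be empty. The scope of the item is the part of their union which lies in $\{1,\dots,N\}$.

Take a rule of $H$, and choose an item for each of its nonterminals. Keep this choice if both of the following hold.

- The strings on the left side fill the intervals of the left item exactly, with each variable lying on its own interval.
- The terminals which fall on the first $N$ positions are bits, and the other terminals agree with $\#\mathtt z^N$.

For each kept choice, make a rule which rewrites the left item into the right items and the literals given by those bits. The start item is the start symbol with the whole interval. By induction on derivations, these rules generate the required set.

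There are at most $s(2N+2)^{2d(d+1)}$ such rules, each with at most $d+N$ symbols on the right. Now proceed as in the conversion to Chomsky normal form. Give each literal a symbol, split the long rules, and remove symbols of empty scope and unit rules. The two removals add no symbols. □

A *piece* is a partial derivation tree, rooted at any symbol, with at most two unexpanded leaves. These leaves are called *holes*. The *type* of a piece consists of its root symbol and its hole symbols. Its *scope* is the scope of the root minus those of the holes, and it carries an assignment to this scope.

The *class* of a piece is the set of assignments carried by all pieces of the same type. In any tree, non-overlapping pieces may be replaced independently by pieces of the same types.

**Lemma 10:** Let a full binary tree have $n$ leaves, and let $1\le w<n$. Then its leaves can be partitioned among at most $6n/w$ non-overlapping pieces, each with at most one hole and at most $w$ of the leaves.

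**Proof:** Call a node heavy if there are more than $w$ leaves below it, and light otherwise. Call a heavy node an end, a link or a fork if it has 0, 1 or 2 heavy children, respectively.

Different ends have disjoint sets of leaves, so there are fewer than $n/w$ ends. There are fewer forks than ends. Each maximal chain of links lies directly above an end or a fork, so there are fewer than $2n/w$ such chains.

Cut each chain greedily into consecutive parts, so that the light subtrees attached to each part have at most $w$ leaves in total. Two consecutive parts together have more than $w$ leaves. Hence a chain with $n'$ attached leaves has at most $2n'/w+1$ parts.

Each part, with its light subtrees, is a piece with one hole. This gives at most $4n/w$ pieces. The two subtrees of each end give at most $2n/w$ more. □

### 7.2 The Lower Bound

**Lemma 11:** Suppose that a decomposable grammar has at most $2^{k/4}$ symbols and generates at least half of $\{0,1\}^N$. Then it generates a word with a champion. □

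We fix such a grammar for this subsection. The plan is to cut one derivation into large pieces, and to alter each piece in favor of the same candidate.

All sets of literals below have at most one literal at each position. For a class $C$ and a set $E$ of at most 7 literals in its scope, let $C[E]$ be the set of members of $C$ which satisfy $E$. Let $\mathcal F$ be the family of all these sets. It includes the classes themselves, and
$$|\mathcal F|\le(2^{k/4}+1)^3(2N+1)^7\le2^k/4.$$

The *density* of a set of assignments is its fraction among all assignments to its scope. An assignment $v$ *meets* a set in $\mathcal F$ if $v$ is defined on the scope of that set and its restriction belongs to the set.

Call $v$ *typical* if it meets no set in $\mathcal F$ of density less than $2^{-3k}$. Restrictions of typical assignments are typical. By the union bound, on any set of positions,
$$\text{the assignments which are not typical have density at most }2^{-2k}.\tag{2}$$

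A set of literals in the scope of $C$ is *forbidden* for $C$ if no member of $C$ satisfies it.

**Lemma 12:** Let $v$ be a typical member of a class $C$. Then there is a set $D$ of $O(k^7)$ positions with the following property. Every forbidden set of at most 7 literals contains a literal which is falsified by $v$ at a position in $D$.

**Proof:** Put $p=7\cdot384k$, $h_0=0$ and $h_j=p(1+h_{j-1})$. We prove the following by induction on $j=0,\dots,7$.

> If $v$ satisfies a set $E$ of $7-j$ literals, then $h_j$ positions suffice for all forbidden sets $B\supseteq E$ with $|B|\le7$.

The set $E$ is not forbidden, because $v$ satisfies it. So $B\setminus E$ is nonempty for every such $B$. In particular, there is nothing to prove when $j=0$.

Let $j>0$. Take a maximal family $B_1,\dots,B_s$ of such forbidden sets for which the sets $B_i\setminus E$ occupy pairwise disjoint positions. A member of $C[E]$ satisfies none of the sets $B_i\setminus E$. Thus $C[E]$ has density at most $(1-2^{-7})^s\le2^{-s/128}$. Since $v$ is typical and belongs to $C[E]$, we obtain $s\le384k$.

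Let $V$ be the set of positions occupied by the sets $B_i\setminus E$. Then $|V|\le p$. By maximality, every $B$ under consideration has a literal outside $E$ at some position $x\in V$. Either $v$ falsifies this literal, or $B$ contains $E\cup\{(x,v(x))\}$.

It therefore suffices to take $V$, together with the positions given by the induction hypothesis for each set $E\cup\{(x,v(x))\}$ with $x\in V$. These are at most $h_j$ positions. The case $j=7$ is the lemma. □

We use two scales,
$$w=q^{3/4},\qquad W=k^2q .$$

**Lemma 13:** Let $C$ be the class of a piece with at most one hole and with scope $I$, where $|I|\le W$. Suppose that $C$ has density at least $2^{-k}$. Then one can choose $v_b\in C$ for each candidate $b$ so that the number of literals of $b$ falsified by $v_b$, averaged over $b$, is $O(k/q)$.

**Proof:** Let $C^\circ$ be the set of typical members of $C$. By (2), its density is at least $2^{-k-1}$. Let $F$ be the set of positions at which all members of $C^\circ$ agree. Then $|F|\le k+1$.

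Call a candidate *blocked* if its literals on $I\setminus F$ form a forbidden set for $C$. We first show that few candidates are blocked.

*(A) Each $v\in C^\circ$ refutes almost all blocked candidates at a few positions.*

Take a piece of the given type which carries $v$. Apply Lemma 10 to it, counting its hole as a leaf, or leave it whole if it has at most $w$ leaves. We obtain at most
$$g=12W/w=12k^2q^{1/4}$$
small pieces, each with at most two holes. Let their classes be $C_i$ and their scopes be $I_i$. The sets $I_i$ partition $I$, and $|I_i|\le w$.

Call a candidate *crowded for $v$* if it has at least 8 literals in some $I_i$. By Lemma 4(b), the fraction of crowded candidates is at most
$$g\cdot w^8\cdot2q^{-8}=2g/q^2 .$$

Let $b$ be blocked and not crowded. For some $i$, the literals of $b$ on $I_i\setminus F$ are forbidden for $C_i$. Indeed, otherwise we could replace all the small pieces and obtain a member of $C$ which satisfies every literal of $b$ on $I\setminus F$. This forbidden set has at most 7 literals.

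Apply Lemma 12 to each $C_i$ and the restriction of $v$ to $I_i$. Let $D(v)$ be the union of the resulting sets, with $F$ removed. Then $|D(v)|\le h$ for a number $h\ge g$ which is independent of $v$ and satisfies
$$h=O(gk^7)=O(k^9q^{1/4})=O(q^{3/8}).$$
We have shown that every blocked candidate is either crowded for $v$ or has a literal falsified by $v$ at a position of $D(v)$.

*(B) Each literal outside $F$ belongs to few blocked candidates.*

Let $\lambda$ be a literal at a position $x\in I\setminus F$. By the definition of $F$, some $v\in C^\circ$ satisfies $\lambda$. Apply (A) to this $v$.

A blocked candidate which has $\lambda$ is either crowded for $v$, or has another literal at a position of $D(v)\setminus\{x\}$. By Lemma 4(b) with $j=2$, the fraction of candidates which are blocked and have $\lambda$ is at most
$$2g/q^2+2h/q^2\le4h/q^2 .$$

*(C) Few candidates are blocked.*

Now fix any $v\in C^\circ$. It falsifies at most $h$ literals at the positions of $D(v)$, and (B) applies to each of them. By (A), the fraction $\zeta$ of blocked candidates satisfies
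$$\zeta\le2g/q^2+h\cdot4h/q^2=O(q^{-5/4}).$$

*(D) The choice of $v_b$.*

If $b$ is not blocked, choose $v_b\in C$ which satisfies all literals of $b$ on $I\setminus F$. Only literals on $F$ can then be falsified. By Lemma 4(b), these candidates contribute at most $2(k+1)/q$ to the average.

If $b$ is blocked, choose $v_b\in C$ arbitrarily. Let $X$ be the number of literals which a uniformly random candidate has in $I$. Expand $X^8$ as a sum over 8-tuples of positions, and group the tuples by their pattern of equal entries. There are at most $8^8$ patterns. By Lemma 4(b), a pattern with $j$ distinct entries contributes at most $2(W/q)^j\le2k^{16}$ to the expectation. Hence $\mathrm E[X^8]=O(k^{16})$.

By Hölder's inequality, the blocked candidates contribute at most
$$\zeta^{7/8}\,\mathrm E[X^8]^{1/8}=O(k^2q^{-35/32}).$$
This is $O(k/q)$, because $k\le q^{3/32}$. □

**Proof of Lemma 11:** At most a quarter of $\{0,1\}^N$ meets a set in $\mathcal F$ of density less than $2^{-k}$. So some generated word $u$ meets no such set.

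Cut a derivation tree of $u$ by Lemma 10 into at most $6N/W$ pieces, each with at most one hole and at most $W$ positions. Since $u$ meets their classes, Lemma 13 applies to all of them.

For a candidate $b$, replace each piece by a piece of the same type which carries the corresponding $v_b$. The result generates a word $u_b$. Averaged over $b$, the number of literals of $b$ falsified by $u_b$ is at most
$$\frac{6N}{W}\cdot O\Bigl(\frac kq\Bigr)=O\Bigl(\frac{T\ell}{kq}\Bigr)=O\Bigl(\frac{T\log k}{k}\Bigr)<\frac T4 .$$
Hence some $b$ has falsified literals in fewer than $T/4$ segments of $u_b$. This $b$ is a champion of $u_b$. □

### 7.3 Proof of Theorem 2

There is a constant $c$ such that $2N+1$ and the sizes of all the machines $M(A_\sigma)$ are at most $k^c$. Given $m$, put $k=\lfloor m^{1/c}\rfloor$ and $\epsilon=1/(4c)$. Then $m^\epsilon\le k^{1/3}$ for large $m$. Take the family of all $M(A_\sigma)$ and the sample $Q_\kappa$. Part 1 follows from Lemma 7.

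Call a hypothesis *small* if its size is at most $2^{m^\epsilon}$ and its width is at most $m^\epsilon$. For a small $H$, Lemma 9 gives a decomposable grammar with
$$2^{O(k^{2/3}\log k)}\le2^{k/4}$$
symbols. The set $U$ contains at least half of all words and no word with a champion. So by Lemma 11 this grammar does not generate exactly $U$.

Therefore $L(H)\triangle L_*$ contains a word of length $2N+1$. Let $y_H$ be the lexicographically first of the shortest words in $L(H)\triangle L_*$. Then $|y_H|\le2N+1\le m$.

The teacher for $L_\sigma$ returns $y_H$ whenever $H$ is small and $y_H\in L(H)\triangle L_\sigma$. This is a shortest counterexample, because $L_\sigma$ and $L_*$ agree on all words shorter than $2N+1$. In the remaining cases the teacher gives any legal answer.

Fix the random choices of the learner. Consider the *ideal run*, in which membership queries are answered according to $L_*$ and each hypothesis $H$ is answered by $y_H$. This run does not depend on $\sigma$, and the learner never succeeds in it. It involves at most $2^{m^\epsilon}$ words as membership queries or counterexamples.

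If none of these words lies in $L_\sigma\triangle L_*$, then the run with the teacher for $L_\sigma$ equals the ideal run. By (1), for uniformly random $\sigma$ this condition fails with probability at most
$$2^{m^\epsilon}\exp(-q)\le2^{-m^\epsilon}.$$
Averaging over the random choices of the learner, we find one $\sigma$ for which the two runs differ with probability at most $2^{-m^\epsilon}$. This proves part 2. □

## 8. Conclusion

We have shown that deterministic context-free languages need exponential time to be learned from MAT and a representative sample, when hypotheses are context-free grammars or multiple context-free grammars of width up to $m^\epsilon$. Shortest counterexamples and coverage of any fixed order do not change this. With membership queries alone, a representative sample suffices for one state by [19] and fails for two. For samples defined by rule coverage, these results answer the closing question of [18] negatively for deterministic pushdown automata.

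The constant $\epsilon$ is very small, and we have not tried to optimize it. The restriction on hypotheses cannot simply be dropped for our targets. A two-sweep automaton is equivalent to an unambiguous finite automaton with $|P||K|$ states, so it can be learned as a multiplicity automaton [6]. Thus signed weights help here, while additional dimension does not. We leave open whether all deterministic context-free languages can be learned from MAT in polynomial time when arbitrary efficient programs are allowed as hypotheses.
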